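\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{A Sharp Consistency Threshold For\\ $n$-Step Q-Learning With Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many RL agents compute $n$-step returns from replayed trajectories with no off-policy correction. One might expect the resulting bias to vanish once the Q-values settle and exploration dies out. We determine exactly when this is true for tabular Q-learning with uniform replay, $\epsilon$-greedy exploration and learning rate $t^{-\omega}$, $0<\omega<2/3$. Every limit of the algorithm equals $Q^\ast$, on every finite episodic MDP, if and only if
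\[
\textstyle\sum_{k=0}^{n-1}\gamma^k\cos(k\theta)\ \ge\ 0\qquad\text{for all }\theta .
\]
The condition always holds for $n\le2$. For $\gamma=0.99$ it fails for all $3\le n\le100$ and holds again for $n\ge195$. Whenever it fails, we construct an MDP on which the Q-values converge to zero with positive probability, although $Q^\ast\neq0$ and every state-action pair is sampled at a linear rate. In contrast, $\lambda$-returns and the average of the $1$-step through $n$-step returns never have a wrong limit.
\end{abstract}

\section{Introduction}
Experience replay \citep{lin,mnih} is often combined with multi-step returns. The learner draws a stored step, sums the next $n$ stored rewards, and bootstraps from the state reached after them. The intermediate actions were chosen by older policies, and usually no correction is made for this. The Rainbow agent does so with $n=3$ and discount factor $\gamma=0.99$ \citep{hessel}, and \citet{fedus} found experimentally that these uncorrected returns are what allows it to benefit from a larger buffer. A simple argument suggests that the bias is temporary. If the Q-values converge and exploration vanishes, the buffer fills with greedy actions, so the data become on-policy and the limit should be $Q^\ast$. This paper asks when that conclusion is correct.

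Existing theory does not answer the question. \citet{szlak} proved that one-step tabular Q-learning with uniform replay from an unbounded buffer converges to $Q^\ast$, and asked how replay interacts with multi-step methods. Other analyses of replay, such as \citep{agarwal,lim}, also use one-step targets. \citet{harutyunyan} and \citet{munos} study multi-step returns with off-policy corrections. The closest work on uncorrected returns is by \citet{kozuno}. They analyze Peng's Q($\lambda$) \citep{peng} as an operator iteration, prove convergence to an optimal policy when the behavior policy tracks the greedy one, and list the uncorrected $n$-step return as unresolved. In their model the data of an iteration come from a single Markov policy. A buffer is instead a mixture of trajectories from many policies, and this difference turns out to be decisive. Counterexamples are known for Monte Carlo control with initial-visit or first-visit updates \citep{bt,oliviers,chen}. These have a different cause, since in our setting Monte Carlo returns cannot have a wrong limit.

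We show that the answer is governed by the sign of one number,
\[
\kappa=\min_\theta\ \sum_{k=0}^{n-1}\gamma^k\cos(k\theta).
\]
If $\kappa\ge0$, then $Q^\ast$ is the only possible limit. If $\kappa>0$, the asymptotic error is moreover at most a constant times the asymptotic oscillation of the Q-values. These statements extend to every mixture of multi-step returns.

We then prove the converse. Whenever $\kappa<0$, there is an MDP on which the ordinary $\epsilon$-greedy algorithm converges to the zero table with positive probability. The argument above fails because the Q-values can converge while the greedy policy does not. Choices at nearby states stay correlated, so that in the buffer a bad action tends to be followed by good ones, and all actions look equally good. The correlation is sustained by the sampling noise of replay itself. To our knowledge, neither the criterion nor such a counterexample was known.

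Two ideas from other fields are related. Conditions on the real part of a transfer function are classical in recursive system identification \citep{ljung}. Our wrong limits resemble the dependency equilibria of \citet{spohn}, in which an action is valued by the payoff conditional on taking it, and the spontaneous coupling of Q-learners in games described by \citet{banchio}.

\section{Algorithm and setting}
\label{sec:setting}
\paragraph{Setting and notations}
We consider finite episodic MDPs with a fixed start distribution, discount factor $\gamma\in(0,1)$ and random rewards in $[-1,1]$. Every state is reachable, and every policy terminates with probability one. Hence there is an $\ell_0$ such that, from any state-action pair and under any behavior, the episode ends within $\ell_0$ steps with probability at least $1/2$. We write $X$ for the set of state-action pairs $x=(s,a)$, and $V(s)=\max_aQ(s,a)$ for the values of a table $Q$. Rewards and values are zero after termination.

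Let $1=h_0\ge h_1\ge\dots\ge0$. If an episode visits $x_i=(s_i,a_i)$ and receives $r_i$ at step $i$, the \emph{target} of that step is
\begin{equation}\label{eq:target}
G_i(Q)=\sum_{k\ge0}\gamma^kh_k\,r_{i+k}+\sum_{k\ge1}\gamma^k(h_{k-1}-h_k)\,V(s_{i+k}).
\end{equation}
Sums of this kind always stop at the end of the episode. The $n$-step return is $h_k=\ind{k<n}$, Peng's $\lambda$-return is $h_k=\lambda^k$, and the Monte Carlo return is $h_k=1$. We define
\[
K=\sum_{k\ge0}\gamma^kh_k,\qquad \kappa=\min_\theta\sum_{k\ge0}\gamma^kh_k\cos(k\theta).
\]

\paragraph{Algorithm}
Episode $t=1,2,\dots$ is played $\epsilon_t$-greedily with respect to $Q_{t-1}$, and all its steps are stored. The learner then performs $M$ replay iterations. Each draws a stored step $i$ uniformly and moves $Q(x_i)$ toward $G_i(Q)$ with a deterministic learning rate $\alpha_t\in(0,1]$. The resulting table is $Q_t$. The buffer is unbounded, as in \citep{szlak}, and all updates are drawn from it, as in \citep{mnih}. We assume $\|Q_0\|_\infty\le1/(1-\gamma)$, and the updates preserve this bound. Appendix~\ref{app:alg} gives the pseudocode.

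After $t$ episodes the buffer holds $N_t$ steps, of which $N_t(x)$ are visits to $x$. We write $(T_tQ)(x)$ for the average of $G_i(Q)$ over these visits, and $\cF_t$ for the history up to the computation of $Q_t$.

\section{Limits of multi-step Q-learning with experience replay}
\label{sec:positive}
Our first result requires exploration that vanishes, but slowly enough for every pair to be learned.

\begin{assumption}\label{as:explore}
We have $\epsilon_t\to0$ and $\alpha_t\to0$. Almost surely, every pair $x$ satisfies $N_t(x)\to\infty$ and $\sum_t\alpha_tN_t(x)/N_t=\infty$.
\end{assumption}

\begin{remark}\label{rem:explore}
The assumption holds on every MDP for $\epsilon_t=1/\log(t+2)$ and $\alpha_t=t^{-\omega}$ with $0<\omega<1$. Indeed, episode $t$ visits any given pair with conditional probability at least a constant times $\epsilon_t^{|X|}$. So almost surely $N_t(x)\ge t^{1-o(1)}$, while $N_t=O(t)$.
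\end{remark}

\begin{theorem}\label{thm:positive}
Consider any target \eqref{eq:target} and any MDP. Under Assumption~\ref{as:explore}, the following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa\ge0$ and $Q_t$ converges, then its limit is $Q^\ast$.
\item If $\kappa>0$, then every table $Q$ satisfies
\[
\|Q-Q^\ast\|_\infty\le\frac{5\,(2K/\kappa)^{|X|}}{1-\gamma}\ \limsup_{t\to\infty}\|Q_t-Q\|_\infty .
\]
\end{enumerate}
\end{theorem}

The theorem identifies the limit and does not assert that one exists. The constant in (b) is large, but it does not depend on the transition probabilities or on how unevenly the pairs are represented in the buffer. The next proposition evaluates the condition for the common targets.

\begin{proposition}\label{prop:kappa}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\gamma$, we have $\kappa\ge1/2$ for $\lambda$-returns with $\lambda\in[0,1]$, and for the uniform average of the $1$-step through $n$-step returns.
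\item For $n$-step returns with $n\le2$, we have $\kappa>0$ for every $\gamma$.
\item For $n$-step returns with $n\ge3$, there is a $\gamma_n\in(0,1)$ such that $\kappa\ge0$ if and only if $\gamma\le\gamma_n$. Here $\gamma_3=\sqrt{7/8}$, and $1-\gamma_n=(1+o(1))\frac{\log n}{2n}$ as $n\to\infty$.
\item For $n$-step returns with $\gamma=0.99$, we have $\kappa<0$ for $3\le n\le100$ and $\kappa>0$ for $n\ge195$.
\end{enumerate}
\end{proposition}

Thus the dependence on $n$ is not monotone. For $\gamma$ near one, very short and very long returns satisfy the condition, and those in between do not.

\subsection{Proof sketch}
Suppose that $Q_t\to Q$, and let $\rho(s,a)=\E[r+\gamma V(s')\mid s,a]-V(s)$. Up to zero-mean noise, $G_i(Q)-V(s_i)$ equals $\sum_k\gamma^kh_k\rho(x_{i+k})$. At a limit, this quantity averages to zero over the stored visits of each greedy pair $x$. Multiplying by $\rho(x)$ and summing over $x$ shows that the quadratic form
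\[
\sum_i\sum_{k\ge0}\gamma^kh_k\,\rho(x_i)\rho(x_{i+k})
\]
is negligible. This is a Toeplitz form, and $\kappa$ is the minimum of its symbol. If $\kappa>0$, the form is positive definite on every trajectory, whichever policies produced it. So $\rho$ vanishes on the greedy pairs, which leads to the Bellman equation. The full proofs are in Appendices~\ref{app:positive} and~\ref{app:kappa}.

\section{Environments in which replay sustains a wrong limit}
\label{sec:negative}
We now show that the condition is necessary for $n$-step returns. Fix $n$ and $\gamma$ with $\kappa<0$, so that $n\ge3$.

\paragraph{Class of MDPs}
By continuity, we can choose $p\in(0,1-\gamma]$, an odd $L>n$ and an integer $m$ such that $\beta=\gamma(1-p)$ satisfies
\begin{equation}\label{eq:kappaprime}
\kappa':=\sum_{k=0}^{n-1}\beta^k\cos(2\pi mk/L)<0 .
\end{equation}
Let $\cC=\{\cos(2\pi\phi/L):\phi\in\mathbb Z_L\}$. Since $L$ is odd, $0\notin\cC$. Let $c_-<0$ be the smallest element of $\cC$.

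The \emph{main part} of the MDP $\cM_\sigma$ consists of a ring of states $i\in\mathbb Z_L$ and an idle state $o$. The actions at a ring state are the numbers $c\in\cC\cup\{0\}$, and action $c$ pays $\sigma c$. A nonzero action leads from $i$ to $i+1$, and action $0$ leads to $o$. State $o$ has one action, which pays $0$ and leads to $o$. We call all these pairs \emph{main}, and the pairs $(i,c)$ with $c\ne0$ \emph{paying}.

Each of these moves takes place with probability $1-p$. With probability $p$, the main pair $x$ instead \emph{exits} along the path
\[
\begin{aligned}
x&\to d_{x,1}\to\dots\to d_{x,n-1}\to w_x\xrightarrow{\ j\ }e_{j,1}\to\dots\to e_{j,n-1}\\
&\dashrightarrow z_j\to f_1\to\dots\to f_{n-1}\to\text{end}.
\end{aligned}
\]
At $w_x$ the learner chooses an action $j$ from a set $\cJ(x)\subseteq\{1,\dots,J\}$. The other states on the path have one action, and we identify them with their pairs. The dashed transition succeeds with probability $q$, and otherwise the episode ends. State $f_{n-1}$ pays a fair random sign $\pm1$, and all other rewards on the path are zero. The start state is uniform over the ring states and the states $d_{x,1}$. The sets $\cJ(x)$ and the constants $J$ and $q$ are specified in Appendix~\ref{app:negative} and depend only on $n$ and $\gamma$.

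The control problem is trivial. All states outside the ring have value zero, and it is optimal to always play $c=1$. So on the ring $V^\ast=\sigma/(1-\beta)\ge\sigma/(2(1-\gamma))$.

\begin{theorem}\label{thm:negative}
Consider the $n$-step return with $\kappa<0$. There are $\sigma_0,\epsilon_0>0$ such that the following holds on $\cM_\sigma$ for every $\sigma\in(0,\sigma_0]$, every $M\ge1$, every $Q_0$, and $\alpha_t=t^{-\omega}$ with any $\omega\in(0,2/3)$. Let $\mathcal W$ be the event that
\[
Q_t\to0\qquad\text{and}\qquad\liminf_{t\to\infty}N_t(x)/t>0\ \text{ for every pair }x .
\]
\begin{enumerate}[label=(\alph*)]
\item If $\epsilon_t>0$ for all $t$ and $\epsilon_t\le\epsilon_0$ for all large $t$, then $\Pr(\mathcal W)>0$.
\item If $\epsilon_t=1$ for $t\le t_0$ and $\epsilon_t\le\epsilon_0$ for $t>t_0$, then $\Pr(\mathcal W)\to1$ as $t_0\to\infty$, uniformly over $\sigma\le\sigma_0t_0^{-\omega/2}$.
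\end{enumerate}
\end{theorem}

The failure is not caused by a lack of data. On $\mathcal W$ the buffer determines the MDP, yet the learner ends up assigning the same value to the best and the worst action. Part (b) covers the common practice of first filling the buffer by random play. Theorems~\ref{thm:positive} and~\ref{thm:negative}, together with Remark~\ref{rem:explore}, give the characterization.

\begin{corollary}\label{cor:iff}
Run $n$-step Q-learning with experience replay, with any $M\ge1$, $\epsilon_t=1/\log(t+2)$ and $\alpha_t=t^{-\omega}$, $0<\omega<2/3$. The probability of converging to a table other than $Q^\ast$ is zero on every MDP if and only if $\sum_{k<n}\gamma^k\cos(k\theta)\ge0$ for all $\theta$.
\end{corollary}

The proof of Theorem~\ref{thm:negative} has three ingredients. First, suppose that in each episode the rewards along the ring form a cosine wave with a random phase. Then the mean $n$-step reward that follows action $c$ is $\sigma\kappa'c$, so the buffer ranks the actions in reverse order. Mixing in constant policies, which rank them correctly, makes all these means zero.

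Second, a greedy learner has to play such a mixture. The values $Q(z_j)$ are estimates of zero from noisy replayed rewards, and they fluctuate at scale $\sqrt{\alpha_t}$. Since $w_x$ lies exactly $n$ steps after $x$, the value of $x$ receives a bonus proportional to $\max_{j\in\cJ(x)}Q(z_j)$. The index of the largest $Q(z_j)$ therefore selects the actions at all ring states together.

Third, the balance has to be stable. For each paying pair $x$, some indices leave the choice between $x$ and action $0$ to the stored rewards. Then $x$ is played if its buffer average is positive, in circumstances that lower this average. The full proof is in Appendix~\ref{app:negative}.

\section{Discussion}
\label{sec:discussion}
Whether an uncorrected return can be trusted with replay depends on the shape of its weights, and not only on its length. The sharp cutoff of the $n$-step return is what permits $\kappa<0$. Averaging the $1$-step through $n$-step returns uses the same stored window, needs no behavior probabilities, and rules out wrong limits for every $n$ and $\gamma$. This complements the variance argument for averaged returns given by \citet{daley}.

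Our results have three limitations. Theorem~\ref{thm:positive} does not exclude persistent oscillation, and we do not know which targets converge unconditionally with an unbounded buffer. Theorem~\ref{thm:negative} needs the replay noise to dominate the drift of the buffer, which is the reason for $\omega<2/3$. It does not cover the linearly decaying learning rate or the interleaved online updates of \citep{szlak}. Finally, $\cM_\sigma$ is a worst-case construction whose mean rewards are small compared with the noise. We have not investigated how often the effect occurs in benchmark tasks.

\newpage
\section{Appendix}

\subsection{Multi-step Q-learning with experience replay algorithm}
\label{app:alg}
\begin{algorithm}[h]
\caption{Multi-step Q-learning with uniform experience replay}
\begin{algorithmic}
\STATE input: weights $(h_k)$, number of replay iterations $M$, sequences $(\alpha_t)$ and $(\epsilon_t)$, table $Q=Q_0$
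\FOR{$t=1,2,\dots$}
\STATE Play an episode and store it. At each step, with probability $\epsilon_t$ take a uniform action (an \emph{exploratory} step), and otherwise the greedy action of $Q$, with ties broken in a fixed order.
\FOR{$M$ iterations}
\STATE Draw a stored step $i$ uniformly and set $Q(x_i)\leftarrow(1-\alpha_t)Q(x_i)+\alpha_tG_i(Q)$
\ENDFOR
\STATE $Q_t\leftarrow Q$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:positive}}
\label{app:positive}
We use the strong law for martingales in the following form. If a martingale has bounded increments and predictable variation $O(a_t)$, then it is $o(a_t)$ almost surely on the event $a_t\to\infty$. We number the stored steps $1,\dots,N_t$.

Fix a table $Q$ with values $V$. For $x=(s,a)$ put
\[
\rho(x)=\E[r+\gamma V(s')\mid x]-V(s),\qquad A(x)=Q(x)-V(s)\le0 .
\]
Then $\rho-A$ is the Bellman residual of $Q$, so
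\begin{equation}\label{eq:residual}
\|Q-Q^\ast\|_\infty\le\|\rho-A\|_\infty/(1-\gamma).
\end{equation}
Let $\Delta=\limsup_t\|Q_t-Q\|_\infty$ and $Z=\{x:A(x)\ge-2\Delta\}$. From some time on, every greedy action lies in $Z$. Let $\rho_Z$ equal $\rho$ on $Z$ and zero elsewhere.

\paragraph{Step 1: the buffer.}
Let $\xi_j=r_j+\gamma V(s_{j+1})-V(s_j)-\rho(x_j)$. Rearranging \eqref{eq:target} gives
\[
G_i(Q)-V(s_i)=\sum_{k\ge0}\gamma^kh_k\big(\rho(x_{i+k})+\xi_{i+k}\big).
\]
Fix $x$, and let $y_j=\sum_{k\ge1}\gamma^kh_k\ind{x_{j-k}=x}$, summed within the episode of step $j$. This weight is bounded and is known before action $j$ is chosen, and $\sum_{j\le N_t}y_j\le KN_t(x)$. Since the $\xi_j$ are martingale differences and $\epsilon_t\to0$, almost surely
\[
\sum_{j\le N_t}\big(y_j+\ind{x_j=x}\big)\xi_j=o(N_t(x)),\qquad
\sum_{j\le N_t}y_j\ind{j\text{ is exploratory}}=o(N_t(x)).
\]
The first sum is affine in $V$, so a single null set serves all tables $Q$. Only finitely many non-exploratory steps lie outside $Z$. Therefore
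\begin{equation}\label{eq:buffer}
N_t(x)(T_tQ-Q)(x)=\sum_{i\le N_t:\,x_i=x}\Big(\rho(x)-A(x)+\sum_{k\ge1}\gamma^kh_k\rho_Z(x_{i+k})\Big)+o(N_t(x)).
\end{equation}

\paragraph{Step 2: the updates.}
For a quantity $\varphi_i$ attached to the stored steps, define
\[
\langle\varphi_i\rangle_t=\sum_{t'\le t}\frac{M\alpha_{t'}}{N_{t'}}\sum_{i\le N_{t'}}\varphi_i,\qquad m_t(x)=\langle\ind{x_i=x}\rangle_t .
\]
This is a weighted sum in which all steps of an episode have the same nonnegative weight. By Assumption~\ref{as:explore}, $m_t(x)\to\infty$.

A replay iteration after episode $t'$, applied to a table $Q'$, changes $Q'(x)$ by $\alpha_{t'}\frac{N_{t'}(x)}{N_{t'}}(T_{t'}Q'-Q')(x)$ in conditional expectation. The deviations from these means form a martingale with predictable variation $O(m_t(x))$. Since $Q_t(x)-Q_0(x)$ is bounded, the means sum to $o(m_t(x))$. Now $T_{t'}$ is $1$-Lipschitz, and $\|Q'-Q\|_\infty\le\Delta+o(1)$ because $\alpha_t\to0$. With \eqref{eq:buffer}, this gives
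\begin{equation}\label{eq:balance}
\Big|\Big\langle\ind{x_i=x}\Big(\rho(x)-A(x)+\sum_{k\ge1}\gamma^kh_k\rho_Z(x_{i+k})\Big)\Big\rangle_t\Big|\le(2\Delta+o(1))\,m_t(x).
\end{equation}
We draw two consequences. Dividing by $m_t(x)$ yields
\begin{equation}\label{eq:reduce}
\|\rho-A\|_\infty\le2\Delta+K\|\rho_Z\|_\infty .
\end{equation}
Next, define the bilinear form $B_t(f,f')=\big\langle f(x_i)\sum_{k\ge0}\gamma^kh_kf'(x_{i+k})\big\rangle_t$. On $Z$ we have $|A|\le2\Delta$ and $\rho=\rho_Z$. So every $f$ supported on $Z$ satisfies
\begin{equation}\label{eq:upper}
|B_t(f,\rho_Z)|\le(4\Delta+o(1))\sum_xm_t(x)|f(x)| .
\end{equation}

\paragraph{Step 3: positivity.}
For a finite real sequence $(v_j)$ with Fourier transform $\hat v$, Parseval's identity gives
\begin{equation}\label{eq:toeplitz}
\sum_j\sum_{k\ge0}\gamma^kh_kv_jv_{j+k}=\frac1{2\pi}\int_0^{2\pi}\Big(\sum_{k\ge0}\gamma^kh_k\cos k\theta\Big)|\hat v(\theta)|^2d\theta\ \ge\ \kappa\sum_jv_j^2 .
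\end{equation}
Applying this to each episode gives $B_t(f,f)\ge\kappa\sum_xm_t(x)f(x)^2$.

\paragraph{Proof of (b).}
Let $\Lambda=2K/\kappa\ge2$, and suppose that $R:=\|\rho_Z\|_\infty>0$. Consider the $|X|$ intervals $[R\Lambda^{-l-1},R\Lambda^{-l})$ with $0\le l<|X|$. The maximum $R$ lies in none of them, so one of them, say $[a/\Lambda,a)$, contains no value of $|\rho_Z|$. Let $f=\rho_Z\ind{|\rho_Z|\ge a}$. Then $f\ne0$ and $\|\rho_Z-f\|_\infty\le a/\Lambda$, so
\[
B_t(f,\rho_Z)\ge\Big(\kappa a-\frac{Ka}\Lambda\Big)\sum_xm_t(x)|f(x)|=\frac{\kappa a}2\sum_xm_t(x)|f(x)| .
\]
By \eqref{eq:upper}, $a\le8\Delta/\kappa$. Hence $KR\le K\Lambda^{|X|-1}a\le4\Lambda^{|X|}\Delta$, and the last bound also holds if $R=0$. Now \eqref{eq:reduce} and \eqref{eq:residual} prove (b).

\paragraph{Proof of (a).}
Let $Q$ be the limit, so $\Delta=0$. Suppose that the support $Y$ of $\rho_Z$ is not empty. Call an episode \emph{short} if it visits $Y$ and ends within $\ell_0$ steps of its first visit. Conditionally on the history up to a first visit, the episode is short with probability at least $1/2$, and its number of visits to $Y$ has uniformly exponential tails. By the strong law there is a constant $c_1>0$ such that, almost surely, the number of short episodes among the first $t$ is eventually at least $c_1\sum_{x\in Y}N_t(x)$. This holds simultaneously for the finitely many possible sets $Y$.

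The symbol in \eqref{eq:toeplitz} is continuous, nonnegative and has mean one. So the form is positive definite on sequences of any fixed length. With $v_j=\rho_Z(x_j)$, every short episode thus contributes at least some $c_2>0$, and every other episode contributes at least zero. Therefore $B_t(\rho_Z,\rho_Z)\ge(c_1c_2-o(1))\sum_{x\in Y}m_t(x)$, which contradicts \eqref{eq:upper}. Hence $\rho_Z=0$, and $Q=Q^\ast$ by \eqref{eq:reduce} and \eqref{eq:residual}.\qed

\subsection{Proof of Proposition~\ref{prop:kappa}}
\label{app:kappa}
By the minimum principle for harmonic functions, $\kappa=\min_{|z|\le\gamma}\operatorname{Re}\sum_kh_kz^k$.

(a) For $\lambda$-returns, $\operatorname{Re}\frac1{1-\lambda z}\ge\frac12$ whenever $|z|<1$. The uniform average has $h_k=(1-k/n)_+$. On $|z|=1$ its real part exceeds $\frac12$ by half the Fej\'er kernel, which is nonnegative. The minimum principle extends this bound to the disc.

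(b) We have $\kappa=1$ for $n=1$, and $\kappa=1-\gamma$ for $n=2$.

(c) As a function of $\gamma$, $\kappa$ is continuous and strictly decreasing, and it equals $1$ at $\gamma=0$. For $n=3$ and $\gamma\ge1/4$, minimizing $1+\gamma y+\gamma^2(2y^2-1)$ over $y\in[-1,1]$ gives $\kappa=7/8-\gamma^2$. In general, let $z$ have modulus $\gamma$ and argument $\theta$. Then $\operatorname{Re}\sum_{k<n}z^k$ has the sign of
\[
F(\theta)=\operatorname{Re}(1-z)-\operatorname{Re}\big(z^n(1-\bar z)\big).
\]
For $n\ge4$ and $\theta=3\pi/(2n)<\pi/2$, we get
\begin{equation}\label{eq:F}
F(\theta)=1-\gamma\cos\theta-\gamma^{n+1}\sin\theta\le\Big(\frac{1-\gamma}{\sin\theta}+\tan\frac\theta2-\gamma^{n+1}\Big)\sin\theta .
\end{equation}
This is negative for $\gamma$ near $1$, so $\gamma_n$ exists.

Since $|\arg(1-z)|\le\arcsin\gamma$, we always have $F\ge|1-z|(\sqrt{1-\gamma^2}-\gamma^n)$. So $\kappa>0$ when $\gamma^{2n}+\gamma^2<1$. For the other direction, let $n$ be large and $\gamma$ close to $1$. Since $\arg(1-\bar z)\in[0,\pi/2)$ for $\theta\in[0,\pi]$, some $\theta\in[\sqrt{1-\gamma},\sqrt{1-\gamma}+3\pi/n]$ makes $z^n(1-\bar z)$ real and positive. At this $\theta$,
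\[
\frac{F(\theta)}{|1-z|}\le\frac{1-\gamma+\theta^2/2}{\gamma\sin\theta}-\gamma^n=O\Big(\sqrt{1-\gamma}+\frac1n\Big)-\gamma^n .
\]
If $1-\gamma=c\log n/n$, then $\gamma^n=n^{-c+o(1)}$ and $\sqrt{1-\gamma}=n^{-1/2+o(1)}$. For large $n$ we conclude that $\kappa>0$ if $c>1/2$, and $\kappa<0$ if $c<1/2$.

(d) The case $n=3$ follows from (c). The bracket in \eqref{eq:F} is at most $0.043+0.669-0.809<0$ for $4\le n\le20$, and at most $0.213+0.119-0.362<0$ for $20\le n\le100$. Finally, $0.99^{390}<0.0199=1-0.99^2$.\qed

\subsection{Proof of Theorem~\ref{thm:negative}}
\label{app:negative}
Let $\nu$ be the probability of each start state. For any pair $x$, let $U_t(x)$ be the sum of $\sum_{k<n}\gamma^kr_{i+k}$ over the stored visits $i$ to $x$, and let $u_t(x)=U_t(x)/N_t(x)$.

We call the pairs $z_j$ and $f_k$ \emph{slow}, and all others \emph{fast}. The target of a slow pair is a discounted random sign, with no bootstrapping. No fast pair has the random sign among its $n$ rewards. In particular, $u_t(x)=0$ for every fast pair that is not paying.

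\subsubsection{Scenarios}
A \emph{scenario} specifies a nonempty set of allowed actions at each ring state. We use three kinds.
\begin{itemize}[leftmargin=*]
\item The \emph{wave} with phase $\phi\in\mathbb Z_L$ allows only $\cos(2\pi(\phi+mi)/L)$ at state $i$.
\item The \emph{constant} $c\in\cC$ allows only $c$ at every state.
\item The \emph{test} of a paying pair $(i,c)$ allows $c$ and $0$ at state $i$. If $c>0$, it allows only $c_-$ at $i+1,\dots,i+n-1$. At all remaining states it allows only $0$. The test is \emph{on} if $c$ is chosen at $i$, and \emph{off} otherwise.
\end{itemize}
For a deterministic policy $\pi$ on the ring and a paying pair $x$, let $\sigma D_x(\pi)$ be the expected increase of $U(x)$ in an episode played by $\pi$. The number $D_x(\pi)$ does not depend on $\sigma$, on $q$ or on the sets $\cJ(\cdot)$.

\begin{lemma}\label{lem:scenarios}
There are $g>0$ and a list of scenarios numbered $1,\dots,J$, containing every wave, constant and test at least once, with the following property. Let $x$ be a paying pair, and for each $j$ let $\pi_j$ be a policy allowed by scenario $j$. Then $\frac1J\sum_jD_x(\pi_j)$ is at least $g$ if all copies of the test of $x$ are off, and at most $-g$ if all are on.
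\end{lemma}

\begin{proof}
Let $x=(i,c)$ and $S=\sum_{k<n}\beta^k$. Under a wave or a constant, state $i$ is visited $\nu/p$ times in expectation.

The waves that play $c$ at $i$ are those with $\phi+mi=\pm\psi$, where $c=\cos(2\pi\psi/L)$. Let $n_c\in\{1,2\}$ be their number. The sine terms cancel between $\psi$ and $-\psi$, so the sum of $D_x$ over all waves is $\frac\nu pn_c\kappa'c$. The constant $c$ has $D_x=\frac\nu pSc$, and the other constants have $D_x=0$.

In the test of $x$, state $i$ is visited only by episodes that start there, because state $i-1$ plays $0$. So $D_x=0$ when the test is off, and $D_x=-s_c$ when it is on, where
\[
s_c=\nu|c|\quad(c<0),\qquad s_c=\nu\big(|c_-|(S-1)-c\big)\quad(c>0).
\]
By \eqref{eq:kappaprime} we have $1-|c_-|(S-1)\le\kappa'<0$, so $s_c>0$ in both cases. The test of another pair $(i',c')$ has $D_x=0$ unless $c'>0$ and $c=c_-$, and in that case $|D_x|\le n$.

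Give each wave weight $1$. Give the test of $(i,c)$ weight $\eta_c$, where $\eta_c=\eta$ for $c<0$ and $\eta_c=\eta^2$ for $c>0$. Give the constant $c$ the weight $a_c$ that solves
\[
\tfrac\nu p\,c\,(n_c\kappa'+a_cS)=\eta_cs_c/2 .
\]
As $\eta\to0$ we have $a_c\to-n_c\kappa'/S>0$. Choose $\eta$ so small that all $a_c$ are positive and $L^2n\eta^2<\eta s_{c_-}/2$. Then the other tests contribute less than $\eta_cs_c/2$ in absolute value to the weighted sum of $D_x$. So this sum is positive when the test of $x$ is off, and negative when it is on.

These finitely many strict inequalities survive if we replace the weights by nearby positive rationals. Scale the latter to integers and use them as multiplicities in the list. If the copies of another test make different choices, the sum is a convex combination of those just considered.
\end{proof}

For a ring pair $x$, let $\cJ(x)$ be the set of indices whose scenario allows $x$. For the idle pair, let $\cJ(o)=\{1,\dots,J\}$.

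\subsubsection{Constants and good buffers}
Under any behavior, the length of an episode is at most $3n$ plus a geometric variable with mean $1/p$. Let $C_0=2(3n+1/p)$. The increase of $U(x)/\sigma$ in one episode, for paying $x$, is at most $n$ times the episode length in absolute value. So its conditional second moment is at most some $\bar D^2$ that depends only on $n$ and $p$. We choose, in this order:
\begin{itemize}[leftmargin=*]
\item $\mu=\nu(1-p)/(16J)$ and $\Gamma=4C_0/\mu$;
\item $\delta\le1/(4J)$ and $\epsilon_0\le1/2$, both positive, with $2\bar D\sqrt{\delta+C_0\epsilon_0}\le g/4$;
\item $a>0$ such that, among $J$ independent $\mathcal N(0,\gamma^{2n-2}/2)$ variables, the largest exceeds all others by more than $a$ with probability at least $1-\delta/2$;
\item $b=(1-\gamma)p\gamma^{2n}aq/(4\Gamma)$, where $q$ will be fixed after Lemma~\ref{lem:frozen}.
\end{itemize}
Below, $C$ denotes constants that do not depend on $q$, $\sigma$, $M$ or $\omega$. The notations $o(\cdot)$ and $O(\cdot)$ refer to large times. They may depend on $q$, $M$ and $\omega$, and they are uniform over $\sigma\in(0,1]$ and over the buffers and tables under consideration. From now on the letter $s$ denotes a time.

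The buffer is \emph{regular} at time $t$ if the following two conditions hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item All stored episodes have length at most $\log^2t$. Also $N_t\le C_0t$, and $N_t(x)\le2qt$ for slow $x$.
\item Each of the following is at most $\sqrt t\log t$ in absolute value:
\begin{itemize}
\item $U_t(x)$, for slow $x$;
\item the number of visits to $x$ that are followed by an exit exactly $k$ steps later, minus $p(1-p)^kN_t(x)$, for main $x$ and $0\le k<n$;
\item the number of visits to $x$ whose episode reaches $z_j$, minus $qN_t(x)$, for $x=(w_y,j)$ and $x=e_{j,k}$.
\end{itemize}
\end{enumerate}
However the actions are chosen, the quantities in (R2) are martingales whose increments are bounded by the episode lengths. By Bernstein's inequality and a union bound, the probability that the buffer is regular at all $t\ge t_0$ tends to one as $t_0\to\infty$, uniformly over behaviors.

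A regular buffer is \emph{good} if
\begin{equation}\label{eq:good}
N_t(x)\ge\mu t\ \ (x\text{ fast}),\qquad N_t(x)\ge\mu qt\ \ (x\text{ slow}),\qquad|U_t(x)|\le4C_0b\,t\sqrt{\alpha_t}\ \ (x\text{ paying}).
\end{equation}
It is \emph{very good} if \eqref{eq:good} holds with $2\mu$ in place of $\mu$ and $3C_0$ in place of $4C_0$. In a good buffer, $|u_t(x)|\le\Gamma b\sqrt{\alpha_t}$ for paying $x$, and $u_t(x)=o(\sqrt{\alpha_t})$ for slow $x$.

\subsubsection{Replay from a fixed buffer}
Fix a buffer that is good at time $s$, and write $\alpha=\alpha_s$, $u=u_s$ and $T=T_s$. Given a table $Q$, we define a reference table $\bar Q$ with values $\bar V$. It describes where the fast pairs would settle if the slow pairs were held fixed. On slow pairs, $\bar Q=Q$. On the rest of the exit paths,
\[
\bar Q(e_{j,k})=q\gamma^nQ(f_k),\qquad\bar Q(w_x,j)=q\gamma^nQ(z_j),\qquad\bar Q(d_{x,k})=q\gamma^{2n}Q(f_k).
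\]
On main pairs, $\bar Q$ is the unique solution of
\begin{equation}\label{eq:reference}
\begin{aligned}
\bar Q(x)={}&u(x)+pq\gamma^{2n}\max_{j\in\cJ(x)}Q(z_j)+\sum_{k=1}^{n-1}p(1-p)^kq\gamma^{3n}Q(f_{n-k})\\
&+\beta^n\big(\chi_x\bar V(i+n)+(1-\chi_x)\bar V(o)\big).
\end{aligned}
\end{equation}
For a paying pair $x=(i,c)$, consider its stored visits that do not exit within $n$ steps. Then $\chi_x$ is the fraction of them that are still on the ring after $n$ steps. For the other main pairs, $\chi_x=0$.

The right side of \eqref{eq:reference} is a $\beta^n$-contraction. So on fast pairs $\bar Q$ is a $Cq$-Lipschitz function of the slow values. The definitions express $T\bar Q=\bar Q$ with the empirical frequencies in (R2) replaced by their probabilities. Hence
\begin{equation}\label{eq:almostfixed}
(T\bar Q-\bar Q)(x)=O(s^{-1/2}\log s)=o(\sqrt\alpha)\qquad\text{for fast }x .
\end{equation}

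\begin{lemma}\label{lem:frozen}
Start from any table bounded by $1/(1-\gamma)$. Perform $H\ge\frac14\alpha^{-1}\log^2s$ replay iterations on this buffer with the fixed rate $\alpha$, and let $Q$ be the result. As $s\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item the vector $(Q(z_j)/\sqrt\alpha)_{j\le J}$ converges in law to $J$ independent $\mathcal N(0,\gamma^{2n-2}/2)$ variables;
\item $\E\|Q-\bar Q\|_\infty\le\big(C_1(\sigma+q^{3/2})+o(1)\big)\sqrt\alpha$, where $C_1$ does not depend on $q$, $\sigma$, $M$ or $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q^k$ be the table after $k$ iterations, and let $\mu_x=N_s(x)/N_s$. Then $\mu_x\ge\mu/C_0$ for fast $x$, and $\mu q/C_0\le\mu_x\le2q$ for slow $x$. We have
\begin{equation}\label{eq:recursion}
Q^{k+1}(x)=(1-\alpha\mu_x)Q^k(x)+\alpha\mu_x(TQ^k)(x)+\alpha\zeta_k(x),
\end{equation}
where the $\zeta_k(x)$ are bounded martingale differences with conditional variance at most $C\mu_x$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and for a random table we apply it to the sup norm. For any fixed $c>0$, we have $(1-c\alpha)^{H/4}=o(\sqrt\alpha)$.

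\emph{Slow pairs.} Here $(TQ^k)(x)=u(x)=o(\sqrt\alpha)$. For $k\ge H/4$, unrolling \eqref{eq:recursion} gives
\begin{equation}\label{eq:slow}
Q^k(x)=\alpha\sum_{l<k}(1-\alpha\mu_x)^{k-1-l}\zeta_l(x)+o(\sqrt\alpha),\qquad\text{so}\qquad\|Q^k(x)\|_2\le C\sqrt\alpha .
\end{equation}
Now unroll from $l$ to $k$ and use $1-(1-\alpha\mu_x)^{k-l}\le\sqrt{\alpha\mu_x(k-l)}$. This gives
\begin{equation}\label{eq:slowincrement}
\|Q^k(x)-Q^l(x)\|_2\le C\alpha\sqrt{q(k-l)}\qquad(H/4\le l\le k).
\end{equation}

To prove (i), let $\zeta'_l(j)$ equal $G-\mu_{z_j}u(z_j)$ if iteration $l$ draws a visit to $z_j$ with target $G=\pm\gamma^{n-1}$, and $-\mu_{z_j}u(z_j)$ otherwise. Then $\zeta_l(z_j)-\zeta_l'(j)$ is a martingale difference with $L^2$ norm at most $C\sqrt\alpha$ for $l\ge H/4$. Replacing $\zeta$ by $\zeta'$ in \eqref{eq:slow} at $k=H$ therefore costs $o(\sqrt\alpha)$ in $L^2$. The vectors $\zeta'_l$ are bounded, centered and i.i.d., with covariance $\operatorname{diag}(\mu_{z_j}\gamma^{2n-2})+o(1)$. After division by $\sqrt\alpha$, their coefficients are at most $\sqrt\alpha$, and
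\[
\alpha\mu_{z_j}\sum_{l<H}(1-\alpha\mu_{z_j})^{2l}\to\tfrac12 .
\]
Lindeberg's theorem gives (i) along any sequence of buffers and initial tables, and hence uniformly.

\emph{Fast pairs.} We use the standard separation of noise from contraction \citep{bt}. Let $\bar Q^k$ be the reference table of $Q^k$, and let $E^k=Q^k-\bar Q^k$, which vanishes on slow pairs. Fix $k_0\ge H/4$. For fast $x$ and $k\ge k_0$, put
\[
Y^k(x)=\sum_{l=k_0}^{k-1}(1-\alpha\mu_x)^{k-1-l}\Big(\alpha\zeta_l(x)-\big(\bar Q^{l+1}-\bar Q^l\big)(x)\Big),
\]
and put $Y^k=0$ on slow pairs. Let $v$ bound $\|\zeta_l(x)\|_2$ for fast $x$ and $l\ge k_0$.

The martingale part of $Y^k(x)$ has norm at most $Cv\sqrt\alpha$. By summation by parts, the other part is a convex combination of the differences $(\bar Q^l-\bar Q^k)(x)$, in which the mean of $k-l$ is at most $1/(\alpha\mu_x)$. By \eqref{eq:slowincrement}, the $Cq$-Lipschitz property and Jensen's inequality, its norm is at most $Cq^{3/2}\sqrt\alpha$. So $\|Y^k\|_2\le C(v+q^{3/2})\sqrt\alpha$.

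By \eqref{eq:recursion} and \eqref{eq:almostfixed}, the remainder $W^k=E^k-Y^k$ satisfies
\[
W^{k+1}(x)=(1-\alpha\mu_x)W^k(x)+\alpha\mu_x\big((TQ^k-T\bar Q^k)(x)+o(\sqrt\alpha)\big)
\]
for fast $x$. Since $T$ is a $\gamma^n$-contraction,
\[
\|W^{k+1}\|_\infty\le\big(1-\alpha(1-\gamma^n)\mu/C_0\big)\|W^k\|_\infty+\alpha\big(\|Y^k\|_\infty+o(\sqrt\alpha)\big).
\]
Iterating this inequality gives
\begin{equation}\label{eq:tracking}
\|E^k\|_2\le\big(C(v+q^{3/2})+o(1)\big)\sqrt\alpha\qquad(k\ge k_0+H/4).
\end{equation}
We apply \eqref{eq:tracking} twice. First take $k_0=H/4$ and $v=C$. Since $\|\bar Q^k\|_2=O(\sqrt\alpha)$, we get $\|Q^k\|_2=O(\sqrt\alpha)$ for $k\ge H/2$. For fast $x$ we have $|\zeta_l(x)|\le2(n\sigma+2\|Q^l\|_\infty)$. So we may next take $k_0=H/2$ and $v=2n\sigma+o(1)$, which proves (ii).
\end{proof}

Since $b$ is proportional to $q$, we can now fix $q\in(0,1)$ so small that $4C_1q^{3/2}/b\le\delta/4$. Set $\sigma_0=\min(q^{3/2},b/n)$. This completes the definition of $\cM_\sigma$, and from here on $\sigma\le\sigma_0$.

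\subsubsection{The greedy policy follows a random scenario}

\begin{lemma}\label{lem:policy}
Let $s$ be large, let the buffer be good at time $s$, and let $\frac12s^\omega\log^2s\le\tau\le2s^\omega\log^2s$. Suppose that $\epsilon_{s+\tau}\le\epsilon_0$. Conditionally on $\cF_s$, episode $s+\tau$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It visits each fast pair with probability at least $4\mu$, and each slow pair with probability at least $4\mu q$.
\item Let $x$ be paying. The expected increase of $U(x)/\sigma$ is at most $-g/2$ if $u_s(x)\ge b\sqrt{\alpha_s}$, and at least $g/2$ if $u_s(x)\le-b\sqrt{\alpha_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coupling.} The episode uses the table $Q_{s+\tau-1}$, which is obtained from $Q_s$ by $H=M(\tau-1)$ iterations. Let $Q$ be the result of $H$ iterations from $Q_s$ on the buffer of time $s$, with rate $\alpha=\alpha_s$. Let this second run use the same draw as the true run whenever that draw is among the first $N_s$ steps, and an independent uniform draw from those steps otherwise.

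The draws differ with probability $O(\tau/s)$ at each iteration, and the learning rates differ by $O(\alpha\tau/s)$. An update with a common draw and a common rate is nonexpansive in the sup norm. Therefore
\[
\E\|Q_{s+\tau-1}-Q\|_\infty=O(\alpha\tau^2/s)=O(s^{\omega-1}\log^4s)=o(\sqrt\alpha),
\]
where the last step uses $\omega<2/3$.

Let $j^\ast$ maximize $Q(z_j)$. By Lemma~\ref{lem:frozen}(i), $\Pr(j^\ast=j)=1/J+o(1)$ for every $j$. By Lemma~\ref{lem:frozen}, Markov's inequality and the choices of $a$ and $q$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:event}
Q(z_{j^\ast})-\max_{j\ne j^\ast}Q(z_j)>a\sqrt\alpha\qquad\text{and}\qquad\|Q_{s+\tau-1}-\bar Q\|_\infty<\tfrac12b\sqrt\alpha .
\end{equation}

\emph{The greedy actions.} Assume \eqref{eq:event}. An action whose reference value is lower than another's by at least $b\sqrt\alpha$ cannot be greedy. Since $q\gamma^na\ge b$, the greedy action at $w_x$ is $j^\ast$ whenever $j^\ast\in\cJ(x)$.

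For a ring pair $x=(i,c)$, subtract equation \eqref{eq:reference} for $o$ from that for $x$. With $\Phi(x)=\bar Q(x)-\bar Q(o)$, this gives
\begin{equation}\label{eq:phi}
\Phi(x)=u(x)-P(x)+\beta^n\chi_x\max_{c'}\Phi(i+n,c'),
\end{equation}
where the penalty is $P(x)=pq\gamma^{2n}\big(Q(z_{j^\ast})-\max_{j\in\cJ(x)}Q(z_j)\big)$. Put $\Theta=\Gamma b\sqrt\alpha/(1-\gamma)$. If scenario $j^\ast$ allows $x$, then $P(x)=0$. Otherwise $P(x)\ge pq\gamma^{2n}a\sqrt\alpha=4\Theta$.

Every ring state has an allowed action, so \eqref{eq:phi} implies $|\max_c\Phi(i,c)|\le\Gamma b\sqrt\alpha/(1-\beta^n)$ for all $i$. Hence $|\Phi(x)+P(x)|\le\Theta$ for all ring pairs. Allowed actions thus have $\Phi\ge-\Theta$, and the others have $\Phi\le-3\Theta$. So the greedy policy is allowed by scenario $j^\ast$.

Suppose that $j^\ast$ is a copy of the test of $x=(i,c)$. Only action $0$ is allowed at $i+n$, so $\max_{c'}\Phi(i+n,c')=\Phi(i+n,0)=0$. Then \eqref{eq:phi} gives $\Phi(x)=u(x)$ and $\Phi(i,0)=0$. So the test is on if $u(x)\ge b\sqrt\alpha$, and off if $u(x)\le-b\sqrt\alpha$.

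\emph{Conclusion.} For each $j$, the probability that $j^\ast=j$ and \eqref{eq:event} holds is at least $1/(2J)$. Every ring action is the only allowed action at its state in some scenario. So every ring pair, and every pair $(w_x,j)$, is greedy with probability at least $1/(2J)$. Its state is reached with probability at least $\nu$, and the greedy action is then taken with probability at least $1/2$. The states $d_{x,k}$ are reached directly from the start. The state $o$ follows $(i,0)$ with probability $1-p$. After $(w_o,j)$, the states $e_{j,k}$ follow surely, and $z_j$ and the $f_k$ follow with probability $q$. This proves (i).

For (ii), couple the episode with an ideal one that has no exploration and uses a policy allowed by $j^\ast$, with the test of $x$ set according to the sign of $u(x)$. On \eqref{eq:event} we take this policy to be the greedy one. The two episodes differ with probability at most $\delta+C_0\epsilon_0$. By Cauchy--Schwarz, their expected increases of $U(x)/\sigma$ differ by at most $2\bar D\sqrt{\delta+C_0\epsilon_0}\le g/4$. By Lemma~\ref{lem:scenarios}, the expected increase in the ideal episode is at most $-g+o(1)$ in the first case, and at least $g-o(1)$ in the second.
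\end{proof}

\subsubsection{The buffer stays good}

\begin{lemma}\label{lem:trap}
Suppose that $\epsilon_t\le\epsilon_0$ for $t>t_0$. The probability that the buffer is very good at time $t_0$ but is not good at some later time tends to zero as $t_0\to\infty$. This holds uniformly over $\sigma\le\sigma_0$ and over the behavior in the first $t_0$ episodes.
\end{lemma}

\begin{proof}
Divide the time after $t_0$ into consecutive windows $(s,s']$, where $\tau=\lceil s^\omega\log^2s\rceil$ and $s'=s+\tau\lceil\log^3s\rceil$. Let $I_t$ be the increase in episode $t$ of $N(x)$ for some pair, or of $U(x)/\sigma$ for some paying pair. Consider
\begin{equation}\label{eq:window}
\sum_{t=s+\tau}^{s'}\big(I_t-\E[I_t\mid\cF_{t-\tau}]\big).
\end{equation}
Splitting by the residue of $t$ modulo $\tau$ writes this as a sum of $\tau$ martingales. Each has at most $\lceil\log^3s\rceil$ increments, with uniformly exponential tails. By Bernstein's inequality, each is at most $\log^{5/2}s$ in absolute value, except with probability $e^{-\Omega(\log^2s)}$. So with probability tending to one, all the sums \eqref{eq:window} are $o(s'-s)$ in all windows, and the buffer is regular at all $t\ge t_0$. On this event, and for large $t_0$, we show that a buffer that is very good at $s$ is good throughout the window and very good at $s'$.

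Since $\omega<2/3$, the change of $U(x)$ within the window is at most $n(s'-s)\log^2s'=o(s\sqrt{\alpha_s})$. Also $s'/s\to1$. So the buffer is good throughout the window, and Lemma~\ref{lem:policy} applies to each conditional mean in \eqref{eq:window}. By part (i) of that lemma, each fast count grows by at least $2\mu(s'-s)$ and each slow count by at least $2\mu q(s'-s)$.

Now let $x$ be paying, and note that $t\sqrt{\alpha_t}$ is increasing. If $|U_s(x)|<2C_0bs\sqrt{\alpha_s}$, then $|U_{s'}(x)|\le3C_0bs'\sqrt{\alpha_{s'}}$ by the bound on the change. If $U_s(x)\ge2C_0bs\sqrt{\alpha_s}$, then $u_t(x)\ge b\sqrt{\alpha_t}$ throughout the window. Lemma~\ref{lem:policy}(ii) then gives
\[
\frac{U_{s'}(x)-U_s(x)}\sigma\le n\tau\log^2s'-\frac g2(s'-s-\tau)+o(s'-s)<0 ,
\]
so $0<U_{s'}(x)<U_s(x)$. The case $U_s(x)\le-2C_0bs\sqrt{\alpha_s}$ is symmetric. Hence the buffer is very good at $s'$.
\end{proof}

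\begin{lemma}\label{lem:limit}
Almost surely, if the buffer is good at all large times, then $\mathcal W$ occurs.
\end{lemma}

\begin{proof}
The counts grow linearly by \eqref{eq:good}, so it remains to show that $Q_t\to0$. Divide the replay iterations into consecutive blocks whose learning rates sum to between $1$ and $2$. Within a block, let $S^k$ be the accumulated deviation of the updates from their conditional means. By Azuma's inequality and the Borel--Cantelli lemma, the maximum of $\|S^k\|_\infty$ over a block tends to zero almost surely.

In a good buffer, each pair is drawn with probability at least $\mu q/C_0$. Also $\|T_tQ\|_\infty\le\gamma^n\|Q\|_\infty+\|u_t\|_\infty$ with $\|u_t\|_\infty\to0$. So at an iteration with rate $\alpha$, the difference $W^k$ between the current table and $S^k$ satisfies
\[
\|W^{k+1}\|_\infty\le\big(1-\alpha(1-\gamma^n)\mu q/C_0\big)\|W^k\|_\infty+\alpha\cdot o(1).
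\]
Each block therefore multiplies the norm of the table by at most a fixed factor below one, and adds $o(1)$. It follows that $Q_t\to0$.
\end{proof}

\subsubsection{Completing the proof}
By Lemmas~\ref{lem:trap} and~\ref{lem:limit}, it remains to reach a very good buffer at a large time $t_0$.

For part (b), uniformly random play visits each fast pair with probability at least $\nu(1-p)/J\ge4\mu$ per episode, and each slow pair with probability at least $4\mu q$. So with probability tending to one, the buffer is regular at $t_0$ and has the required counts. If $\sigma\le\sigma_0t_0^{-\omega/2}$, then also $|U_{t_0}(x)|\le n\sigma C_0t_0\le C_0bt_0\sqrt{\alpha_{t_0}}$ for paying $x$. So the buffer is very good, which proves (b).

For part (a), consider an auxiliary run in which the first $t_0$ episodes are played independently as follows. Draw a scenario uniformly from the list and follow it on the ring, switching the test of $x$ on with probability $y_x$. At the states $w_x$, act uniformly. The expected increase of $U(x)$ is continuous in the vector $y$. By Lemma~\ref{lem:scenarios}, it is positive when $y_x=0$ and negative when $y_x=1$. By the Poincar\'e--Miranda theorem, some $y$ makes it zero for all paying $x$ simultaneously.

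With this $y$, each $U_{t_0}(x)$ is of order $\sqrt{t_0}=o(t_0\sqrt{\alpha_{t_0}})$ in probability. The visit probabilities obey the same lower bounds as in part (b). So for $t_0$ large, the auxiliary run has a very good buffer with probability close to one, and it satisfies $\mathcal W$ with probability at least $1/2$.

There are countably many possible histories up to time $t_0$. Hence one of them gives $\mathcal W$ positive conditional probability. This history also has positive probability in the true run, because all $\epsilon_t$ are positive. The two runs follow the same rules after $t_0$, so $\Pr(\mathcal W)>0$.\qed

\end{document}
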